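# Temperature Runaway: What Adaptive Selection Samples in Training-Free Reward Alignment of Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Table 1: Overview.** Output of the AMC selector on sequences of length $L$ as the number of steps $T$ grows. The hypotheses are those of Theorems 1 and 2.

| Number of particles $N$ | Output |
|---|---|
| fixed | a chain that sees only the signs of value changes |
| $1\ll N\ll T$ | random ascent, one token at a time |
| $T^k\ll N\ll T^{k+1}$ | steepest ascent, up to $k$ tokens at a time |
| $N\gg T^L$, $\log N\ll\sqrt T$ | the highest-reward sequence |
| $\log N\propto\sqrt T$ | the largest gain over a state that survives the first step |
| $N=\infty$ (the target) | the most underestimated sequence |

## Abstract

Particle samplers steer a frozen masked diffusion model by resampling on the per-step change of an estimated value. AMC, the selector of VGAS, divides these changes by their standard deviation. It is consistent for an implicitly defined target, but which sequences that target favors has not been determined. We show that the adaptive temperature can collapse through its own feedback, and that the target then concentrates on the *most underestimated* sequences, whose reward most exceeds the value of a masked version of themselves. This holds on fine grids under a condition that the exact value function satisfies for almost every reward. For models made of independent blocks, order $L(\log\log L)^2$ steps suffice, and for additive rewards we find the exact threshold. We also derive a phase diagram in the number of particles. In an explicit example, adding particles first takes the reward to its maximum and then lowers it to near its minimum.

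## 1 Introduction

A masked diffusion model writes a sequence by filling in masked positions over several steps (Sahoo et al., 2024). To raise a reward without retraining, one can run a population of trajectories and resample those whose estimated value has increased (Wu et al., 2023; Singhal et al., 2025; Ou et al., 2026). At a fixed temperature the increments telescope, and a large population samples an exponential reward tilt.

Kim (2026) observed that the spread of the increments falls during denoising, and proposed a temperature proportional to that spread. The resulting selector, AMC, is invariant to the scale of the reward and improves on fixed temperatures with 20 particles. Proposition 2 of that paper expresses its large-population target through the limiting spreads, using the theory of Beskos et al. (2016). It identifies the law of the final sequence when those spreads are constant.

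The spreads, however, are produced by the selector. Strong selection favors particles that finish early, finished particles have zero increments, and zero increments make selection stronger still. We therefore ask: **which sequences does AMC sample once this feedback is taken into account?** To our knowledge, no existing analysis resolves this feedback (Appendix B).

Table 1 gives the answer. We make three contributions.

- We identify the target. Under a nondegeneracy condition and with enough steps, it concentrates on a set that depends on neither the base temperature nor the guidance scale, and that need not contain a reward maximizer.
- We determine the output on fine grids for populations ranging from constant size to size $e^{\Theta(\sqrt T)}$.
- We compute the sharp threshold for additive rewards. We also give a model in which the pretrained reward is at least $1-3\eta$ while the target's reward tends to $4\eta$, both for the exact value and for the greedy value used by VGAS.

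## 2 Background

**Masked Discrete Diffusion.** A state $z$ is a string of length $L$ over a finite vocabulary and a mask symbol. It has $m(z)$ masks and is *complete* if $m(z)=0$. The all-mask state is $\varnothing$. We write $z\preceq z'$ if $z'$ is obtained by filling zero or more masks of $z$, and call $z'$ a *child* if exactly one is filled.

We count steps forward, $t=1,\dots,T$, and use the linear schedule $a_t=1/(T-t+1)$. The reveal times of the positions are then independent and uniform on $\{1,\dots,T\}$. One step has kernel
$$P_t(z,z')=a_t^{\,m(z)-m(z')}(1-a_t)^{m(z')}\,q(z,z'),\qquad z\preceq z'. \tag{1}$$
Here $q(z,z')>0$ is the probability that a completion drawn from the clean-token prediction at $z$ extends $z'$. It does not depend on $t$ or $T$. After averaging over the guidance noise, Eq. (1) also covers the logit-guided proposals of Dou et al. (2026) and Kim (2026) at any fixed guidance scale.

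**Rewards and Values.** A reward $r$ is a nonconstant function of complete states. A *value* is any function $V$ of states that equals $r$ on complete ones. Two examples are the *exact value* $V(z)=\mathbb E[r(x)\mid z\preceq x]$, under a law of full support, and the *greedy value* of VGAS, which is the reward of the denoiser's most likely completion.

**Revisiting AMC.** All $N$ particles start at $\varnothing$. At step $t$ they move independently by $P_t$, and particle $k$ records $\Delta_t^k=V(z_t^k)-V(z_{t-1}^k)$. They are then resampled multinomially with weights
$$w_t^k\propto e^{\hat\lambda_t\Delta_t^k},\qquad \hat\lambda_t=\frac1{\alpha\max(\hat\sigma_t,\epsilon)}. \tag{2}$$
Here $\alpha>0$ is the base temperature, $\hat\sigma_t^2$ is the empirical variance of the increments with divisor $N$, and $\epsilon\ge0$ is a numerical floor. Equal increments receive equal weights, also when $\epsilon=0$. The *output* is the first particle after step $T$.

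## 3 Main Contribution: The Limits of AMC

§3.1 treats the infinite population and §3.2 treats finite ones. All proofs are in Appendix A.

### 3.1 The Target and Its Runaway

**A closed recursion.** Let $\nu_0$ be the point mass at $\varnothing$. Given $\nu_{t-1}$, let $\sigma_t^2$ be the variance of $V(z')-V(z)$ under $\nu_{t-1}(z)P_t(z,z')$, and set
$$\lambda_t=\frac1{\alpha\max(\sigma_t,\epsilon)},\qquad \nu_t(z')\propto\sum_z\nu_{t-1}(z)P_t(z,z')\,e^{\lambda_t(V(z')-V(z))}. \tag{3}$$

**Lemma 1 (Large-population limit).** *For fixed $T$ and $N\to\infty$, $\hat\sigma_t\to\sigma_t>0$ and the empirical law after step $t$ converges to $\nu_t$, both in probability.*

This routine lemma shows that $\nu_T$ is the terminal law in Proposition 2 of Kim (2026). We call $\nu_T$ the *target*.

**What a falling temperature rewards.** With $\lambda_0=0$, summation by parts writes the log-weight of a trajectory as
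$$\sum_{t=1}^T\lambda_t\Delta_t=\sum_{t=1}^T(\lambda_t-\lambda_{t-1})\big(r(z_T)-V(z_{t-1})\big).$$
Each rise of $\lambda_t$ therefore pays for the gap between the final reward and an earlier estimate. Define the *rebound* of a state by
$$D(z)=V(z)-\min_{y\preceq z}V(y).$$
The complete states of largest rebound form the set $\mathcal X^\circ$ of **most underestimated sequences**.

**Assumptions.** We use two conditions.

- **(A1)** *Complete maxima.* Both $V$ and $D$ attain their maxima only at complete states.
- **(A2)** *Ascent.* Every incomplete state has a child of strictly larger value.

A child of larger value also has larger rebound, so (A2) implies (A1). The exact value at $z$ is a weighted average over the children at any one masked position, so it satisfies (A2) for Lebesgue-almost every reward. The same holds for the exact soft value $\beta\log\mathbb E[e^{r(x)/\beta}\mid z\preceq x]$, $\beta>0$. For the greedy value the conditions are restrictive (§5), but §4.2 gives a model that satisfies both.

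**Blocks.** To let the length grow with $T$, we allow the model to be a product of $B$ blocks of length $b$. This means that $L=Bb$, $q=\prod_iq^i$ and $V=\sum_iV^i$, where $q^i$ and $V^i$ depend on block $i$ only. The blocks need not be identical, and **$B=1$ is an arbitrary model**.

We shift each $V^i$ and rescale all of them, together with $\epsilon$, so that every $V^i$ lies in $[0,1]$. Let $q_*>0$ be a lower bound for all $q^i(z,z')$ with $z\preceq z'$. Let $\delta\in(0,1]$ be such that, within each block, distinct increments $V^i(z')-V^i(z)$ with $z\preceq z'$ differ by at least $\delta$.

**Theorem 1 (Runaway of the target).** *There is $C=C(b,q_*,\delta)$ with the following property. Suppose that $T\ge C$, that $C\epsilon\le\min\{\sigma_1,1/(\alpha\log T)\}$, and that either*

*(a) every block satisfies (A1) and $T\ge C\alpha^2B(\log T)^2$, or*

*(b) every block satisfies (A2) and $T\ge C\alpha^2B(\log\log T)^2$.*

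*Then for every block $i$,*
$$\nu_T\big(x^i\notin\mathcal X_i^\circ\big)\le\exp\Big(-\frac\delta2\min\Big\{\frac1{\alpha\epsilon},\,2^T\Big\}\Big), \tag{4}$$
*where $1/0=\infty$. Moreover, $\nu_t(\text{block }i\text{ is incomplete})\le T^{-4b}$ for all $t\ge T/2$.*

For any fixed model satisfying (A1), any $\alpha$ and $\epsilon=0$, the target thus concentrates on $\mathcal X^\circ$ doubly exponentially fast in $T$. The guidance scale enters only through $C$.

The last assertion concerns the unmasking schedule. The VGAS proposal preserves that schedule, so on average half its positions are masked at the midpoint. After selection, the infinite population has essentially finished by then.

### 3.2 Finite Populations

We now fix the model, viewed as one block, and fix $\alpha$. We let $T\to\infty$ with $N=N_T$ and $\epsilon=o(T^{-1/2})$. On a fine grid few particles move in any one step, so those that move have large standardized increments. Define *hard selection* as resampling uniformly among the particles of largest increment.

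**Lemma 2 (AMC becomes hard selection).** *Let $V$ be any value and fix $\rho<1$. If $N\to\infty$ and $\log N=o(\sqrt T)$, then AMC and hard selection can be coupled to agree on all steps $t\le\rho T$ with probability tending to one.*

In this whole range the base temperature has no limiting effect on those steps. To describe the output, put
$$r^*=\max r,\qquad s^2=\sum_{z\text{ child of }\varnothing}q(\varnothing,z)\big(V(z)-V(\varnothing)\big)^2.$$

**Theorem 2 (Phase diagram).** *Part (a) holds for every value. Parts (b)–(e) assume (A2).*

*(a) Let $N\ge2$ be fixed. The output converges in law to the endpoint of the chain that starts at $\varnothing$ and moves from $z$ to a child $z'$ with probability proportional to $q(z,z')\,w(V(z')-V(z))$, where*
$$w(\Delta)=\frac{W^{\operatorname{sign}\Delta}}{W^{\operatorname{sign}\Delta}+N-1},\qquad W=\exp\Big(\frac N{\alpha\sqrt{N-1}}\Big).$$

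*(b) If $1\ll N\ll T$, the same holds with $w(\Delta)=\mathbf 1\{\Delta>0\}$.*

*(c) Let $T^k\ll N\ll T^{k+1}$ for an integer $1\le k<L$. Starting at $\varnothing$, repeatedly move to the extension by at most $k$ tokens that has the largest value. If this path meets no ties, the output is its endpoint with probability tending to one.*

*(d) If $N\gg T^L$ and $\log N=o(\sqrt T)$, the output maximizes $r$ with probability tending to one.*

*(e) Let $\log N\sim\kappa\sqrt T/(\alpha s)$, where $\kappa>0$ is not of the form $r^*-V(z)$. Suppose that*
$$\mathcal Y_\kappa=\{y\text{ incomplete}:V(y)>r^*-\kappa\}$$
*is nonempty. With probability tending to one, the output is the sequence $x$ of a pair maximizing $r(x)-V(y)$ over $y\in\mathcal Y_\kappa$ and complete $x\succeq y$. In particular, for $\kappa>1$ it lies in $\mathcal X^\circ$.*

At the VGAS setting $N=20$, $\alpha=0.5$, the weights in (a) are about $0.998$ for a gain, $0.05$ for no change and $5\times10^{-6}$ for a loss. The size of the change is irrelevant.

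## 4 Solvable Models

### 4.1 Additive Rewards

**Setup.** Tokens are independent with common law $p$, the proposal is unguided, the value is exact and $\epsilon=0$. The reward is $\sum_\ell\xi(x^\ell)$, where $\xi$ has mean $0$ and variance $1$ under $p$. Put
$$\psi(\lambda)=\mathbb E_p\,e^{\lambda\xi},\qquad \tau(\theta)=\int_1^\infty\frac{dy}{\psi(\theta\sqrt y)-1}.$$

**Proposition 1 (Sharp threshold).** *The equation $\tau(\theta_c)=1$ has a unique positive solution. Let $T\to\infty$ with $\sqrt{T/(\alpha^2L)}\to\theta\in(0,\infty)$.*

*(i) If $\theta<\theta_c$, the solution of $y'=\psi(\theta\sqrt y)-1$, $y(0)=1$, is finite on $[0,1]$. The law of each token under $\nu_T$ converges to the fully supported law*
$$v\mapsto\frac{p(v)}{y(1)}\int_0^1e^{\theta\sqrt{y(u)}\,\xi(v)}\,du.$$

*(ii) If $\theta\ge\theta_c$, the law of each token concentrates on the maximizers of $\xi$. The probability that a given position is masked under $\nu_{\lceil\tau(\theta)T\rceil}$ tends to zero.*

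**Results.** The number of steps in Theorem 1(b) is therefore optimal up to the factor $(\log\log T)^2$ and the constant. For $\xi=\pm1$ with equal probabilities,
$$\tau(\theta)=\frac4{\theta^2}\Big(\frac\theta{e^\theta-1}-\log(1-e^{-\theta})\Big),\qquad 1.59<\theta_c<1.60. \tag{5}$$
At $\alpha=0.5$ the collapse begins near $T=0.63L$, which is less than one step per token. Here the most underestimated sequences are also the best ones. An interaction between two positions is enough to separate them.

### 4.2 A Model in Which More Particles Lower the Reward

**Setup.** Fix $0<\eta\le1/10$. Two independent positions take the tokens $0,1,2$ with probabilities $\frac12,\frac12-\eta,\eta$. The reward is as follows.

| $x$ | $00$ | $01,\ 10$ | $11$ | $22$ | exactly one $2$ |
|---|---|---|---|---|---|
| $r(x)$ | $1-\eta$ | $1-\eta/2$ | $1$ | $4\eta$ | $0$ |

**Proposition 2 (Reversal).** *The pretrained mean reward is at least $1-3\eta$. Both the exact value and the greedy value satisfy (A2), and for both, $\mathcal X^\circ=\{22\}$.*

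**Results.** Every positive exponential reward tilt of the pretrained model has mean reward at least $1-3\eta$. With $N=T^3$ particles, AMC returns the optimum $11$ in the limit, by Theorem 2(d). With the larger populations of Theorem 2(e) at $\kappa>1$, and under its own target, it returns $22$. This is the least likely sequence, and its reward is $4\eta$.

These conclusions about AMC hold at every fixed guidance scale. For $B$ unguided copies of the model and $\epsilon=0$, Theorem 1(b) gives a target reward per block tending to $4\eta$, already for $T$ of order $L(\log\log L)^2$.

## 5 Analysis

**Why small populations still improve the reward.** The limits in Theorem 2(b)–(d) end above $V(\varnothing)$. In (a), take the exact value and the corresponding exact unguided denoiser. The proposed increment then has mean zero, and reweighting by the nondecreasing function $w$ cannot lower its mean. In this setting, none of the first four phases falls below the pretrained mean reward, although the target can. Convergence to the target therefore cannot in general justify the selector.

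**Role of the assumptions.** Take the greedy value, and suppose that one block has length one and that its most likely token is also strictly its best. Then (A1) fails. All increments of that block are nonpositive, so its total unnormalized mass stays at most one, and its reveal probability under $\nu_{t-1}$ is at least $1/T$. Hence $\sigma_t^2\ge c/T$ for a constant $c>0$, and $\lambda_t=O(\sqrt T/\alpha)$ throughout. Some hypothesis is thus needed for the runaway.

**Removing the reversal.** Standard tempered SMC uses the log-weight $\lambda_tV(z_t)-\lambda_{t-1}V(z_{t-1})$ (Del Moral et al., 2006). These terms telescope for any temperatures, so the target is a tilt by $e^{\lambda_Tr}$. The reversal comes from changing the temperature without this correction.

**Limitations.** We assume the linear schedule and a time-independent denoiser and value. The constant $C$ is not optimized, and we do not know whether the $\log\log T$ factor is necessary. Theorem 2 fixes $L$ and omits the boundaries between phases. For greedy values that violate (A1), Lemma 2 and Theorem 2(a) apply, but we do not identify the target. Our results do not contradict the measurements of Kim (2026) at $N=20$.

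## 6 Conclusion

Standardizing value increments changes what a particle sampler optimizes. Under the conditions above, AMC on a fine grid is a local search whose radius grows with the population until it finds the best sequence. With still more particles it selects the most underestimated sequence, which is also its target.

## References

- A. Beskos, A. Jasra, N. Kantas and A. Thiery. On the convergence of adaptive sequential Monte Carlo methods. *Annals of Applied Probability*, 2016.
- N. Chopin, S. S. Singh, T. Soto and M. Vihola. On resampling schemes for particle filters with weakly informative observations. arXiv:2203.10037, 2022.
- P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 2006.
- H. Dou, Z. Chen, F. Li, H. Li and Y. Deng. Plug-and-play guidance for discrete diffusion models via gradient-informed logit correction. *ICML*, 2026.
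- A. Gourabathina, S. Tonekaboni, M. Ghassemi and A. Rafiey. Diffusion steering via adaptive reward estimation and resampling. arXiv:2611.34839, 2026.
- K. Jain and J. Krug. Deterministic and stochastic regimes of asexual evolution on rugged fitness landscapes. *Genetics*, 2007.
- K. Kim. VGAS: Variance-reduced guidance and adaptive selection for training-free reward alignment in discrete diffusion. arXiv:2608.26585, 2026.
- S. Kim, M. Kim and D. Park. Test-time alignment of diffusion models without reward over-optimization. *ICLR*, 2025.
- T. Mahnig and H. Mühlenbein. A new adaptive Boltzmann selection schedule SDS. *Congress on Evolutionary Computation*, 2001.
- D. M. McCandlish and A. Stoltzfus. Modeling evolution using the probability of fixation: history and implications. *Quarterly Review of Biology*, 2014.
- Z. Ou, C. Pani and Y. Li. Inference-time scaling of discrete diffusion models via importance weighting and optimal proposal design. *ICLR*, 2026.
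- S. S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.
- R. Singhal et al. A general framework for inference-time scaling and steering of diffusion models. *ICML*, 2025.
- L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei and J. P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.
- N. Yang, W. Du, W. Sun, S. Welleck and Y. Yang. GradAlign: Gradient-aligned data selection for LLM reinforcement learning. arXiv:2602.21492, 2026.
- Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## Appendix A. Deferred Proofs

We recall each result briefly and prove it, following the order of the main text.

### Lemma 1 (the particle system converges to Eq. (3))

*Proof.* For $t\le T$ we have $\nu_{t-1}(\varnothing)>0$. Two complete states of different reward can be reached from $\varnothing$ in one step, so $\sigma_t>0$.

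Suppose that the empirical law converges after step $t-1$. By conditional independence and Chebyshev's inequality, the empirical law of the pairs $(z_{t-1}^k,z_t^k)$ converges to $\nu_{t-1}(z)P_t(z,z')$. The variance and the reweighted law are continuous functions of this finite vector at its limit. Resampling adds conditional variance at most $1/N$ to each frequency, which completes the induction. ∎

### Theorem 1 (the target concentrates on $\mathcal X^\circ$)

**Notation.** Set
$$\Lambda=\frac1{\alpha\epsilon},\quad\theta=\frac{\sqrt T}{\alpha\sqrt B},\quad A=\frac{4(b+1)}\delta,\quad H=\frac{8b}\delta\log T,\quad M=\max(H,\lambda_1).$$
Then $\lambda_t=\min\{\Lambda,1/(\alpha\sigma_t)\}$ and $A\ge8$. For $C$ large, the hypotheses give $\theta^2\ge2b$, $\Lambda\ge AM$ and
$$q_*^{-2}T^b\le e^{\delta\lambda/4},\qquad A\lambda\le e^{\delta\lambda/8}\qquad\text{for all }\lambda\ge H. \tag{6}$$

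The kernel and the weights factorize, so $\nu_t=\bigotimes_i\nu_t^i$. The blocks interact only through the common sequence $\lambda_t$. Under the proposal of block $i$, define
$$\mu_t^i(z)=\mathbb E\Big[e^{\sum_{j\le t}\lambda_j\Delta_j^i}\,\mathbf 1\{z_t^i=z\}\Big],\qquad Z_t^i=\sum_z\mu_t^i(z).$$
Then $\nu_t^i=\mu_t^i/Z_t^i$. Let $u_t^i$ be the $\nu_t^i$-mass of the incomplete states, and let $\bar u_t$ be its average over blocks. We omit the index $i$ when working inside one block.

*Proof.* Steps 1 and 2 show that $\lambda_t$ reaches $H$. Steps 3–5 show that it then grows at least geometrically, up to the cap $\Lambda$.

**Step 1 (the spread is controlled by the unfinished mass).** A block's increment has absolute value at most one, and it vanishes unless that block reveals a token. Variances add over blocks, so
$$\sigma_t^2\le B\,\bar u_{t-1}\min(1,ba_t).$$
Since $\theta\ge1$, and $a_t\le2/T$ for $t\le T/2$,
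$$\alpha\sigma_t\le\frac{\sqrt{2b\,\bar u_{t-1}}}\theta\quad(t\le T/2),\qquad\quad\alpha\sigma_t\le\sqrt{T\bar u_{t-1}}\quad(t\le T). \tag{7}$$

**Step 2 (reaching the level $H$).** Let $t_0$ be the first step with $\lambda_{t_0}\ge H$. In case (a), Eq. (7) gives $\lambda_1\ge\min(\Lambda,\theta/\sqrt{2b})\ge H$ for $C$ large. Hence $t_0=1$.

In case (b), suppose that $\lambda_t<H$ for all $t\le T/2$. The floor is then inactive on these steps, and Eq. (7) gives
$$\lambda_t\ge\frac\theta{\sqrt{2b}},\qquad\bar u_{t-1}\ge\frac{\theta^2}{2bH^2}\ge\frac1{H^2}.$$
Let $z$ be incomplete. By (A2) it has a child $z^+$ with $V(z^+)\ge V(z)+\delta$. Also $P_t(z,z)\ge1-2b/T$ and $P_t(z,z^+)\ge q_*2^{-b}/T$. For $C\ge50b/\delta^2$ we have $e^{\delta\lambda_t}\ge(\log T)^5$. Thus, for $T$ large,
$$\sum_{z'}P_t(z,z')e^{\lambda_t(V(z')-V(z))}\ge1+\frac{q_*2^{-b}(\log T)^5-2b}T\ge1+g,$$
where $g=(\log T)^4/T\le1$. For complete $z$ the sum equals one. It follows that
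$$\log(Z_t^i/Z_{t-1}^i)\ge\log(1+gu_{t-1}^i)\ge gu_{t-1}^i/2.$$
Summing over steps and averaging over blocks gives
$$\frac1B\sum_i\log Z^i_{\lfloor T/2\rfloor}\ge\frac{\lfloor T/2\rfloor\,g}{2H^2}\ge\frac{(\log T)^4}{6H^2}.$$

On the other hand, a block trajectory has at most $b$ nonzero increments, so $\log Z^i_{\lfloor T/2\rfloor}\le bH$. The lower bound has order $(\log T)^2$ and the upper bound has order $\log T$. This is a contradiction for $T\ge C$.

In both cases, therefore, $t_0\le T/2$. By the definition of $t_0$, we also have $\lambda_{t_0}\ge M$.

**Step 3 (step $t_0$ completes almost all the mass).** For incomplete $z$, put $h(z)=\max_{z'\succeq z}V(z')-V(z)$. Under (A2) this maximum is attained only at complete states. Under (A1) the same holds for $z=\varnothing$, which is the only state with positive mass before step $t_0=1$.

In either case, a move from such a state $z$ to an incomplete state gains at most $h(z)-\delta$. A complete state with gain $h(z)$ is reached with probability at least $q_*T^{-b}$. Let
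$$S=\sum_{z\text{ incomplete}}\mu_{t_0-1}(z)\,e^{\lambda_{t_0}h(z)}.$$
The incomplete states have $\mu_{t_0}$-mass at most $Se^{-\delta\lambda_{t_0}}$, while $Z_{t_0}\ge q_*T^{-b}S$. By Eq. (6),
$$u_{t_0}\le q_*^{-1}T^be^{-\delta\lambda_{t_0}}\le e^{-\delta\lambda_{t_0}/2}. \tag{8}$$

**Step 4 (a rising $\lambda_t$ selects the largest rebound).** Suppose that $t>t_0$, that $\lambda_{t_0}\le\dots\le\lambda_t$, and that $\lambda_t\ge AM$. Write $D^*=\max D$. We claim that
$$\nu_t(D<D^*)\le e^{-\delta\lambda_t/2}. \tag{9}$$

The steps before $t_0$ contribute at most $bH$ to the log-weight of a trajectory. The steps from $t_0$ to $t$ contribute
$$\lambda_{t_0}\big(V(z_t)-V(z_{t_0-1})\big)+\sum_{j=t_0+1}^t(\lambda_j-\lambda_{j-1})\big(V(z_t)-V(z_{j-1})\big)\le\lambda_tD(z_t),$$
because the coefficients are nonnegative and sum to $\lambda_t$. Every rebound is an increment, so $D<D^*$ implies $D\le D^*-\delta$. Hence
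$$\mu_t(D<D^*)\le e^{bH+\lambda_t(D^*-\delta)}.$$

By (A1), there are a complete $x$ and a state $y\preceq x$ with $V(x)-V(y)=D^*$. Consider the trajectory that moves to $y$ at step 1, stays there, and moves to $x$ at step $t$. It prescribes $b$ reveal times, so its probability is
$$T^{-b}q(\varnothing,y)\,q(y,x)\ge q_*^2T^{-b}.$$
Its log-weight is at least $-\lambda_1+\lambda_tD^*$, which gives a lower bound on $Z_t$. Dividing,
$$\nu_t(D<D^*)\le q_*^{-2}T^b\,e^{bH+\lambda_1-\delta\lambda_t}.$$
Eq. (9) now follows from Eq. (6) and $bH+\lambda_1\le(b+1)M\le\delta\lambda_t/4$.

**Step 5 (feedback).** We show by induction on $t=t_0,\dots,T-1$ that
$$\max_iu_t^i\le e^{-\delta\lambda_t/2},\qquad\lambda_{t+1}\ge\min(\Lambda,A\lambda_t). \tag{10}$$
For $t=t_0$, the first inequality is Eq. (8). For $t>t_0$, the earlier instances of the second inequality give $\lambda_{t_0}\le\dots\le\lambda_t$, since every $\lambda_j\le\Lambda$. They also give $\lambda_t\ge\min(\Lambda,AM)=AM$. Eq. (9) therefore applies. By (A1), every incomplete state has $D<D^*$, so the first inequality follows.

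Since $\lambda_t\ge H$, Eq. (6) gives $T\le e^{\delta\lambda_t/4}$. By Eqs. (7) and (6),
$$\frac1{\alpha\sigma_{t+1}}\ge(T\bar u_t)^{-1/2}\ge e^{\delta\lambda_t/8}\ge A\lambda_t.$$
This proves the second inequality.

Consequently $\lambda_T\ge\min(\Lambda,A^{T-t_0}M)$, which is at least $AM$ and at least $\min(\Lambda,2^T)$. Eq. (9) at $t=T$ proves Eq. (4). For $t_0\le t<T$, Eq. (10) gives $u_t^i\le e^{-\delta H/2}=T^{-4b}$, and $u_T^i=0$. ∎

### Lemma 2 (AMC agrees with hard selection)

*Proof.* **Step 1 (few particles move).** Let $J_t$ be the number of particles that reveal a token at step $t\le\rho T$. Given the past, $J_t$ is stochastically dominated by $\mathrm{Bin}(N,\pi)$, where $\pi=L/((1-\rho)T)$. Put $j=\lceil2eN\pi+\sqrt N\rceil$. Then
$$\mathbb P(J_t\ge j)\le(eN\pi/j)^j\le eN\pi\,2^{1-j}.$$
The sum over $t\le\rho T$ is $O(N2^{-\sqrt N})=o(1)$.

**Step 2 (coupling).** If $J_t<j$, then $\hat\sigma_t^2\le j/N$. Since $\epsilon=o(T^{-1/2})$, there is a constant $c>0$ such that
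$$\hat\lambda_t\ge\lambda_-:=c\min(\sqrt T,N^{1/4}).$$
The hypotheses give $\lambda_-/\log N\to\infty$.

An offspring chooses a particle with nonmaximal increment with probability at most $Ne^{-\delta\lambda_-}$. Conditionally on choosing a maximal one, its choice is uniform. The two rules can therefore be coupled at this step with failure probability at most $N^2e^{-\delta\lambda_-}$.

The rules coincide when $J_t=0$, and the expected number of steps with $J_t>0$ is at most $TN\pi=O(N)$. The total failure probability is $o(1)+O(N^3e^{-\delta\lambda_-})=o(1)$. ∎

### Theorem 2 (the five phases)

*Proof.* A *round* starts with all particles at one incomplete state $z$. It runs through the next step at which a token is revealed, and ends as soon as the resampled particles again share one state. "With high probability" means with probability tending to one.

**Part (a).** Suppose that the number $n$ of steps remaining at the start of a round tends to infinity in probability, as it does for the first round. The probability of no reveal until only $n'$ steps remain is at most $n'/n$. Hence the number of steps remaining at the first reveal also tends to infinity, and $a_t\to0$ at that step.

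Given a reveal at step $t$, exactly one token in the population is revealed with probability at least $1-NLa_t$. In that event the moving particle goes to the child $z'$ with probability $q(z,z')/m(z)$. If its increment is $\Delta$, then
$$\hat\sigma_t=|\Delta|\sqrt{N-1}/N.$$
For $\Delta\ne0$ this eventually exceeds the floor. The particle's normalized weight is therefore $w(\Delta)$, and this is also true for $\Delta=0$.

Until the next reveal, all increments vanish and resampling is uniform. The fraction of particles at $z'$ is then a bounded martingale with mean $w(\Delta)$. At each step it is absorbed in $\{0,1\}$ with probability at least $N^{1-N}$. Its absorption time is thus tight, and it is absorbed at $1$ with probability $w(\Delta)$. With high probability no further reveal intervenes, and the number of remaining steps still tends to infinity.

By induction, in any fixed number of rounds, each round moves from $z$ to $z'$ with limiting probability $q(z,z')w(\Delta)/m(z)$ and otherwise stays at $z$. The probability of moving is bounded below, and $L$ moves complete the sequence. The number of rounds is therefore tight, and the claim follows.

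**Part (b).** By Lemma 2, it suffices to analyze hard selection and show that it finishes before step $T/2$ with high probability. Since $a_t\ge1/T$, the wait for a reveal exceeds $n$ steps with probability at most $e^{-nN/T}$. It is thus $O(T/N)=o(T)$ in probability. Since $NLa_t\to0$ uniformly for $t\le T/2$, that reveal is single with high probability.

A positive increment is copied to all particles, and a negative one is discarded. After a zero increment, the number of copies of the new state starts at one and has transitions $j\mapsto\mathrm{Bin}(N,j/N)$ until the next reveal. Over any fixed number of steps, this chain converges to a branching process with Poisson(1) offspring, which dies out almost surely. Further reveals in a fixed number of steps have probability $O(N/T)$. Hence, with high probability, such a round returns to $z$ after a tight number of steps.

By (A2), each round ascends with probability bounded below. The number of rounds is tight and their total duration is $o(T)$ in probability. Successful rounds have the stated limiting transition law.

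**Part (c).** We again use hard selection. Suppose that all particles are at an incomplete state $z$ before a step $t\le L$, so that $a_t$ has order $1/T$. The probability that some particle reveals more than $k$ tokens is $O(NT^{-k-1})=o(1)$. Each extension by at most $k$ tokens is missed with probability at most $\exp(-cNT^{-k})=o(1)$, for a constant $c>0$.

With high probability, all offspring therefore occupy the best such extension. By (A2) it differs from $z$. At most $L$ such steps complete the sequence.

**Part (d).** Every state has $P_1(\varnothing,z)\ge q_*T^{-L}$, so with high probability every state is proposed at step 1. Hard selection retains only maximizers of $V$. By (A2) these are complete and maximize $r$. Lemma 2 transfers the conclusion to AMC.

**Part (e), Step 1 (the first selection).** Here $N$ exceeds every power of $T$. By Chebyshev's inequality, the frequency with which each state $z$ is proposed at step 1 is $(1+o(1))P_1(\varnothing,z)$ in probability. Children of $\varnothing$ have $P_1(\varnothing,z)\sim q(\varnothing,z)/T$, and deeper states have probability $O(T^{-2})$. Hence $T\hat\sigma_1^2\to s^2$, which is positive by (A2). With $\ell=\sqrt T/(\alpha s)$, we get $\hat\lambda_1=(1+o(1))\ell$.

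All proposed frequencies lie between a constant multiple of $T^{-L}$ and $1$, and $\max V=r^*$. An offspring is therefore at $z$ with conditional probability
$$\exp\big(-(r^*-V(z)+o(1))\,\ell\big).$$
Since $N=e^{(\kappa+o(1))\ell}$, Markov's and Chebyshev's inequalities give a constant $c>0$ such that, with high probability:

- no incomplete state outside $\mathcal Y_\kappa$ survives;
- each state of $\mathcal Y_\kappa$ has at least $e^{c\sqrt T}$ copies;
- the fraction of incomplete particles is at most $e^{-c\sqrt T}$, because incomplete states have $V\le r^*-\delta$.

**Part (e), Step 2 (the second selection).** The last property gives $\hat\sigma_2\le e^{-c\sqrt T/2}$. Together with $\epsilon=o(T^{-1/2})$, this gives $\hat\lambda_2/\sqrt T\to\infty$.

Each completion of each $y\in\mathcal Y_\kappa$ has transition probability at least $q_*T^{-L}$. By the second property, all these transitions occur with high probability. By (A2), the largest increment is then the positive number
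$$\max\{r(x)-V(y):y\in\mathcal Y_\kappa,\ x\succeq y\text{ complete}\},$$
and only moves to complete states attain it.

The probability that some offspring chooses a smaller increment is at most $N^2e^{-\delta\hat\lambda_2}=o(1)$. All particles are now complete, so later resampling introduces no other sequence. If $\kappa>1$, then $\mathcal Y_\kappa$ contains every incomplete state, and the maximizing sequences are exactly $\mathcal X^\circ$. ∎

### Proposition 1 (the threshold for additive rewards)

*Proof.* **Step 1 (the threshold).** Since $\xi$ is centered and nonconstant, $\psi$ increases strictly from $1$ on $[0,\infty)$ and grows exponentially. Thus $\tau$ is finite, continuous and strictly decreasing. It tends to $\infty$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. This defines $\theta_c$ uniquely.

**Step 2 (an exact recursion).** Use the unnormalized measure $\mu_t$ of one position, with total mass $Z_t$. Then
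$$\mu_t(\text{mask})=1-\frac tT,\qquad\mu_t(v)=\frac{p(v)}T\sum_{j\le t}e^{\lambda_j\xi(v)}. \tag{11}$$
Under $\nu_{t-1}$, the position is revealed at step $t$ with probability $1/(TZ_{t-1})$. Its increment is centered, so $\sigma_t^2=L/(TZ_{t-1})$. With $\theta_T=\sqrt{T/(\alpha^2L)}$, we obtain
$$\lambda_t=\theta_T\sqrt{Z_{t-1}},\qquad Z_t=Z_{t-1}+\frac{\psi(\theta_T\sqrt{Z_{t-1}})-1}T,\qquad Z_0=1.$$
This is Euler's scheme for $y'=\psi(\theta\sqrt y)-1$, whose solution blows up at time $\tau(\theta)$. The right side is smooth in $(\theta,y)$ for $y>0$. Hence $Z_{\lfloor uT\rfloor}\to y(u)$ uniformly on compact subsets of $[0,\tau(\theta))\cap[0,1]$.

**Step 3 (the two sides).** If $\theta<\theta_c$, then $\tau(\theta)>1$. The sum in Eq. (11) is a Riemann sum, which gives (i).

If $\theta\ge\theta_c$, then $\tau(\theta)\le1$. Since $Z_t$ is nondecreasing, both $Z_{\lceil\tau(\theta)T\rceil}$ and $Z_T$ tend to infinity. This proves the claim about masks.

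Let $v^*$ maximize $\xi$, and let $v$ have $d=\xi(v^*)-\xi(v)>0$. For any $h>0$, split the sum in Eq. (11) according to whether $\lambda_j\le h$. This gives
$$\nu_T(v)\le\frac{e^{h|\xi(v)|}}{Z_T}+\frac{e^{-hd}}{p(v^*)}.$$
Letting $T\to\infty$ and then $h\to\infty$ proves (ii).

For Eq. (5), substitute $\lambda=\theta\sqrt y$, use $(\cosh\lambda-1)^{-1}=2e^\lambda/(e^\lambda-1)^2$, and integrate by parts. The resulting formula gives $\tau(1.59)\approx1.005$ and $\tau(1.60)\approx0.985$. ∎

### Proposition 2 (the reversal)

*Proof.* Write $*$ for a mask. The greedy completion fills masks with $0$. Up to exchanging the positions, the states with one mask have these values.

| | $0*$ | $1*$ | $2*$ |
|---|---|---|---|
| greedy | $1-\eta$ | $1-\eta/2$ | $0$ |
| exact | $1-7\eta/4+\eta^2/2$ | $1-5\eta/4$ | $4\eta^2$ |

The greedy value of $\varnothing$ is $1-\eta$. Its exact value is an average of the second row with positive weights. For both values, the moves $\varnothing\to1*$, $0*\to01$, $1*\to11$ and $2*\to22$ are strict ascents. This proves (A2).

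Every state containing no $2$ has value at least $(1-\eta)^3\ge1-3\eta$. Applied to the exact value of $\varnothing$, this bounds the pretrained mean reward. It also gives $D(x)\le3\eta$ for every sequence containing no $2$. A sequence with exactly one $2$ has reward $0$ and hence rebound $0$. Finally, $D(22)\ge4\eta-4\eta^2>3\eta$. ∎

## Appendix B. Related Work and Positioning

**Adaptive SMC.** The closest result is Proposition 2 of Kim (2026), which already notes that the increments of AMC do not telescope. Beskos et al. (2016) prove consistency and central limit theorems for adaptive SMC at a fixed horizon. Neither work locates the mass of the self-consistent target in Eq. (3). Zhu and Lu (2026) bound the particle complexity of reward-guided SMC with prescribed weights. The tempered diffusion samplers of Kim et al. (2025) and Gourabathina et al. (2026) keep the telescoping correction described in §5.

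**Fine time grids.** Chopin et al. (2022) derive continuous-time limits at fixed $N$ when the weights become nearly uniform, and note that multinomial resampling has no limit of their kind. In our setting the weights are exactly uniform between reveals and far from uniform when a reveal changes the value.

**Standardized selection.** Scaling Boltzmann selection by the standard deviation of fitness is an established idea in evolutionary computation (Mahnig and Mühlenbein, 2001). There selection acts on fitness itself, whereas the rebound arises from selecting on increments. That standardizing a group of two leaves only a sign is also known (for example, Yang et al., 2026).

**Population genetics.** The proofs of Theorem 2(a) and (b) use the classical separation between the origin of a mutation and its fixation, reviewed by McCandlish and Stoltzfus (2014). A search radius that grows with the logarithm of the population, as in Theorem 2(c), appears in Jain and Krug (2007). What is specific to AMC is that standardization produces hard selection at every base temperature, and that beyond this range the temperature feedback replaces the reward by the rebound.
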